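# Sharp Two-Sided Risk Bounds for Unsupervised Domain Adaptation from Posterior Label Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong, Liu and Mao measure the hardness of unsupervised domain adaptation by the Posterior Target Label Uncertainty (PTLU) and its empirical version (EPTLU). Their main theorem bounds a "sample-wise risk" from below by PTLU. We show that, with finite samples, this quantity can be far from the actual risk when the prior couples the target distribution with the classifier. We then prove upper and lower bounds on the actual risk, for every prior. With $k$ labels, $n$ target points and target supports of size $N\le n$, the PTLU lower bound holds up to a correction of order $\min\{\sqrt{N/n},(N/n)\log k\}$, which is optimal in all three parameters. For EPTLU no restriction on the supports is needed. The expected number of sample sizes, among all $n=1,2,\dots$, at which its bounds are violated by more than $t$ is at most $23/t^2$, and this order is also optimal.

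## 1 Introduction

Unsupervised domain adaptation (UDA) seeks a classifier for a target domain when labels come only from a source domain. Much of its theory concerns discrepancies between the domains (Ben-David et al., 2010; Hanneke and Kpotufe, 2019) and worst-case lower bounds (Ben-David and Urner, 2012).

Dong, Liu and Mao (2025), hereafter DLM, proposed an average-case theory. The source distribution $p$, the target distribution $q$ and the classifier $f$ are drawn jointly from a prior. Their main theorem states, for $k>2$ labels and in natural logarithms, that every learner $\mathscr A$ satisfies
$$e(\mathscr A;s,q)\ \ge\ \frac{U(s,q)-\log 2}{\log(k-1)},\tag{1}$$
with a quadratic analogue for $k=2$. Here $s$ is the sample, $U$ is PTLU and $e$ is their sample-wise risk.

Inequality (1) is correct. Its interpretation, however, rests on the claim that $e$ averages to the learner's risk (DLM, Lemma 1), and this claim fails for finite samples. The test point is itself drawn from $q$, so it carries information about $f$ that $e$ ignores. We give a prior with optimal risk zero on which PTLU is large and the learner of DLM's Theorem 1 has risk close to one. Their EPTLU bound (DLM, Theorem 4) also fails in general, because its proof applies Hoeffding's inequality to a function that depends on the sample. It thus remained open what PTLU and EPTLU say about the risk under coupled priors.

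The closest general results do not settle this. The sharp relations between entropy and error (Tebbe and Dwyer, 1968; Feder and Merhav, 1994) and the theory of Bayes risk in Xu and Raginsky (2022) concern the true predictive law of the label. At a test point, PTLU uses a different law. Ishida et al. (2023) estimate the Bayes error by averaging soft labels, which in their setting do not depend on the rest of the sample. Assylbekov and Takhanov (2026) correct a posterior calculation in a model of memorization whose labels are independent of the input distribution.

Our contributions are the following.

- We identify the optimal learner and determine the worst-case order of the excess risk of DLM's learner (Lemma 1, Theorem 1).
- We bound the actual risk on both sides by PTLU, with a correction of optimal order in the lower bound (Theorem 2).
- We bound the risk given the sample on both sides by EPTLU, for every prior and input space, with an optimal bound on the number of exceptional sample sizes (Theorem 3). We also find the sample size from which the bounds are reliable at each fixed $n$ (Theorem 4).
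- We show that EPTLU converges to the infinite-sample PTLU without regularity assumptions (Corollary 1).

We borrow four ideas: sample amplification (Axelrod et al., 2020, 2022), the linearization of leave-one-out averages (Bayle et al., 2020), summing Bayesian prediction errors over all sample sizes (Solomonoff, 1978), and secret sharing (Shamir, 1979). All proofs are in the Appendix.

## 2 Problem Formulation

We use the model of DLM. The input space $\mathcal X$ is a Borel subset of $\mathbb R^d$, and $\mathcal Y=\{0,\dots,k-1\}$ with $k\ge2$. For a distribution $\mu$ on $\mathcal Y$, let $\mathscr H(\mu)$ be its entropy and $\varepsilon(\mu)=1-\max_y\mu(y)$. We write $q(x)$ for $q(\{x\})$ and $\|\cdot\|$ for the $L^2$ norm.

**Model of Nature.** A *UDA class* $\pi$ is the law of a triple $(P,Q,F)$, where $P,Q$ are distributions on $\mathcal X$ and $F:\mathcal X\to\mathcal Y$. The triple depends measurably on a parameter $\theta$ in a standard Borel space, and $F(x)$ is jointly measurable in $(\theta,x)$. Given $\theta$, Nature draws an i.i.d. sequence from $P$, labeled by $F$, and independently an i.i.d. sequence $X_0,X_1,\dots$ from $Q$. Let $Z_m$ be the first $m$ labeled points. The sample is $S_{m,n}=(Z_m,X_1,\dots,X_n)$. The test point is $X_0$, with label $Y=F(X_0)$. Probabilities refer to this whole experiment.

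**Model of Learner.** A learner $\mathscr A$ knows $\pi$, sees $S_{m,n}$ and returns a possibly random classifier $G$.

**Performance Metrics.** The *overall risk* and the *posterior risk* are
$$R(\mathscr A)=\Pr(G(X_0)\ne Y),\qquad r(\mathscr A;s)=\Pr(G(X_0)\ne Y\mid S_{m,n}=s).$$
The first is the objective defined by DLM, and $R(\mathscr A)=\mathbb E\,r(\mathscr A;S_{m,n})$. Their minima over learners are $R^*_{m,n}$ and $r^*(s)$.

## 3 Optimal Learner, Optimal Risks, and Two-Sided Risk Bounds

### 3.1 Posterior Distribution of Labels

Fix a version of the posterior of $\theta$ that is symmetric in the target points. For a fixed input $x$, let $\rho^{\rm A}(y|x,s)$ be the posterior probability that $F(x)=y$. For a sample $s$ with target points $x_1,\dots,x_n$, PTLU and EPTLU are
$$U(s,q)=\mathbb E_{x\sim q}\mathscr H\big(\rho^{\rm A}(\cdot|x,s)\big),\qquad \widetilde U(s)=\frac1n\sum_{i=1}^n\mathscr H\big(\rho^{\rm A}(\cdot|x_i,s)\big).$$
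DLM's sample-wise risk is $e(\mathscr A;s,q)=\mathbb E_{x\sim q,\,G}[1-\rho^{\rm A}(G(x)|x,s)]$. Its minimum over learners is $e^*(s,q)$.

Two functions convert entropy into error. Let
$$\Phi(a)=-a\log a-(1-a)\log(1-a)+a\log(k-1),$$
and let $\Psi$ interpolate linearly between the points $(1-1/j,\log j)$, $j=1,\dots,k$. Both are increasing bijections from $[0,1-1/k]$ to $[0,\log k]$, with $\Phi$ concave and $\Psi$ convex. Every distribution $\mu$ satisfies $\Psi(\varepsilon(\mu))\le\mathscr H(\mu)\le\Phi(\varepsilon(\mu))$ (Feder and Merhav, 1994); the second inequality is Fano's. By Jensen's inequality, every random $\mu$ satisfies
$$\Phi^{-1}\big(\mathbb E\mathscr H(\mu)\big)\le\mathbb E\varepsilon(\mu)\le\Psi^{-1}\big(\mathbb E\mathscr H(\mu)\big).\tag{2}$$
In particular $e\ge\Phi^{-1}(U)$, which implies (1). This sharpening is classical. Our task is to replace $e$ by the risk.

### 3.2 Optimal Learners

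Write $s+x$ for the sample $s$ with $x$ appended to its target points. Define
$$M_{m,n}=\rho^{\rm A}(\cdot\,|X_0,S_{m,n}+X_0),\qquad U^+(s)=\mathbb E[\mathscr H(M_{m,n})\mid S_{m,n}=s].$$

**Lemma 1.** *The learner returning $x\mapsto\arg\max_y\rho^{\rm A}(y|x,s+x)$ is optimal. For almost every $s$,*
$$r^*(s)=\mathbb E[\varepsilon(M_{m,n})\mid S_{m,n}=s]\quad\text{and}\quad\Phi^{-1}(U^+(s))\le r^*(s)\le\Psi^{-1}(U^+(s)).$$
*Moreover, $\Phi^{-1}(\mathbb E\widetilde U(S_{m,n+1}))\le R^*_{m,n}\le\Psi^{-1}(\mathbb E\widetilde U(S_{m,n+1}))$.*

DLM's learner $\widehat{\mathscr A}$ returns $x\mapsto\arg\max_y\rho^{\rm A}(y|x,s)$; we break ties toward the smallest label. The cost of not appending $x$ is governed by
$$\kappa_n=\mathbb E\min\Big\{1,\frac1{nQ(X_0)}\Big\}.$$
Say that $\pi$ has *support size $N$* if $Q$ is almost surely supported on at most $N$ points, which may depend on $Q$. Then $\kappa_n\le N/n$. More generally, $\kappa_n\to0$ whenever $Q$ is almost surely discrete.

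**Theorem 1.** *For every UDA class, every $m$ and every $n\ge2$,*
$$R(\widehat{\mathscr A})\le R^*_{m,n}+4\kappa_n.$$
*For all $2\le N\le n$, some class of support size $N$ has $R(\widehat{\mathscr A})\ge R^*_{m,n}+N/(8n)$.*

### 3.3 Risk Bounds from Posterior Target Label Uncertainty

Let $\overline U=\mathbb E\,U(S_{m,n},Q)$ be the mean PTLU.

**Theorem 2.** *For every UDA class, every $m$ and every $n\ge2$, every learner satisfies*
$$R(\mathscr A)\ \ge\ \Phi^{-1}(\overline U)-8\min\{\sqrt{\kappa_n},\ \kappa_n\log k\},$$
*while $R^*_{m,n}\le\Psi^{-1}(\overline U)+2\sqrt{\kappa_n}$. Both corrections can be dropped if $Q$ is independent of $(P,F)$.*

*Conversely, for all $k\ge2$ and $2\le N\le n$, some class of support size $N$ has*
$$R^*_{m,n}\le\Phi^{-1}(\overline U)-\frac1{512}\min\Big\{\sqrt{\frac Nn},\ \frac Nn\log k\Big\}.$$

For fixed $k$, the correction in the lower bound has order $N/n$. This rate cannot be obtained by comparing $e$ with the risk, since $\mathbb Ee^*-R^*_{m,n}$ can have order $\sqrt{N/n}$ (Example 2). The gain comes from the curvature of $\Phi$. The discrepancy can be large only if the posterior error varies, and that same variation creates slack in Fano's inequality.

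### 3.4 Examples and Comparison with Earlier Bounds

In all four examples, $P$ is the point mass at a point $*$ with $F(*)=0$. The calculations are in Appendix F.

**Example 1.** This example separates $e$ from the risk. Take $J$ blocks of three points, and in each block independently declare one uniformly chosen point *active*. Let $Q$ give mass $w/J$ to each active point and $1-w$ to $*$. Let $F$ be the indicator of the active points.

Predicting $1$ everywhere except at $*$ has risk zero. Yet for $w=1$ and $J\to\infty$, we have $R(\widehat{\mathscr A})\to1$ and $\mathbb Ee^*\to1/3$, and $\overline U$ tends to the entropy of $\mathrm{Ber}(1/3)$. This contradicts the finite-sample parts of DLM's Lemma 1 and Theorem 1. Their infinite-sample counterparts are unaffected. A variant of the example contradicts DLM's Theorem 4.

**Example 2.** This example attains the correction in Theorem 2. Let $J=\lfloor N/2\rfloor$, $\eta=\sqrt{J/(4n)}$ and $\beta\in(0,1]$. Draw independent uniform signs $\sigma_1,\dots,\sigma_J$ and put
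$$Q(j,b)=\frac{1+\eta b\sigma_j}{2J},\qquad j\le J,\ b=\pm1.$$
Given the signs, $F(j,b)$ is nonzero with probability $(1-\beta b\sigma_j)/4$, and is then uniform over the nonzero labels. A suitable $\beta$ gives the converse in Theorem 2, and $\beta=1$ gives $\mathbb Ee^*-R^*_{m,n}\ge\eta/8$.

The last two examples use secret sharing. Let $\ell$ be a large prime. To *share* $B\in\mathbb F_\ell$ *at threshold $\tau$* is to form $h(z)=B+c_1z+\dots+c_\tau z^\tau$ with independent uniform $c_i\in\mathbb F_\ell$. The values of $h$ at up to $\tau$ distinct nonzero arguments are jointly uniform and independent of $B$. Its values at any $\tau+1$ distinct arguments determine $B$ (Shamir, 1979).

**Example 3.** EPTLU can fail at a prescribed sample size. Let $n\le N/2$. Share a uniform label $B$ at threshold $\tau$, let $Q$ be uniform on $\{(z,h(z)):1\le z\le N\}$, and let $F=B$ away from $*$. For a suitable $\tau$,
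$$\Pr\Big(r^*(S_{m,n})\le\Phi^{-1}\big(\widetilde U(S_{m,n})\big)-\tfrac14\Big)\ge\tfrac3{20}\min\{1,\sqrt N/n\}.\tag{3}$$

**Example 4.** EPTLU can fail at many large sample sizes. Take an even number $J$ of cells, each initially labeled $0$. For $i,j\le J$, draw independent uniform cell indices $I_j$ and labels $B_{i,j}$. In rounds $j=1,\dots,J$, overwrite the label of cell $I_j$ by $B_{I_j,j}$. The classifier $F$ gives every point of a cell that cell's final label.

Using independent polynomials, each cell $i$ shares $I_j$ at threshold $(2j-1)\tau$ and $B_{i,j}$ at threshold $2j\tau$, for every $j$. A target point consists of a uniform cell $i$, a uniform nonzero $z\in\mathbb F_\ell$, and the values at $z$ of that cell's polynomials.

There is $c=c(k)>0$ such that, for $\tau$ and then $\ell$ large enough,
$$\sum_{n\ge\tau}\Pr\Big(r^*(S_{m,n})\le\Phi^{-1}\big(\widetilde U(S_{m,n})\big)-\frac{2c}J\Big)\ge\frac{J^2}{16}.\tag{4}$$

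### 3.5 Risk Bounds from Empirical Posterior Target Label Uncertainty

For coupled classes with continuous targets, $\kappa_n=1$ and Theorem 2 gives no information. EPTLU remains valid there: no class behaves worse than Example 4, up to a constant factor.

Fix any source sizes $m_1\le m_2\le\cdots$ and write $S_n=S_{m_n,n}$. Let $\Gamma(s)$ be the distance from $r^*(s)$ to the interval $[\Phi^{-1}(\widetilde U(s)),\Psi^{-1}(\widetilde U(s))]$.

**Theorem 3.** *For every UDA class there are functions $W_n=W_n(S_n)$ with*
$$\sum_{n\ge1}\mathbb EW_n^2\le6$$
*such that, for all $n\ge1$ and $t>0$, each of the following holds with probability at least $1-\exp(-2nt^2)$:*
$$r(\mathscr A;S_n)\ge\Phi^{-1}\big(\widetilde U(S_n)\big)-t-|W_n|\quad\text{for every learner }\mathscr A,$$
$$r^*(S_n)\le\Psi^{-1}\big(\widetilde U(S_n)\big)+t+|W_n|.$$
*If $Q$ is independent of $(P,F)$, then $W_n=0$. For every class,*
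$$\mathbb E\,\#\{n\ge1:\Gamma(S_n)>t\}\le23/t^2.\tag{5}$$
*For every $k\ge2$, the order $t^{-2}$ is optimal as $t\to0$. This remains so if one counts only violations of the lower bound beyond any prescribed sample size.*

The constants in the bounds do not depend on $\pi$, $\mathcal X$, $k$ or the source sizes. For $k>2$, replacing $t$ by $t/\log k$ yields the bound and the confidence level asserted in DLM's Theorem 4, now for the posterior risk and with the single extra term $|W_n|$.

A bound on the support size gives control at each individual $n$.

**Theorem 4.** *If $\pi$ has support size $N$, then for all $m$, $n\ge1$ and $t>0$,*
$$\Pr\big(\Gamma(S_{m,n})>t\big)\le\frac{16\sqrt N}{nt^2}.$$
*For fixed $t<1/4$ and $n\le N/2$, the worst case of this probability has order $\min\{1,\sqrt N/n\}$.*

So in the worst case, EPTLU becomes reliable once $n\gg\sqrt N$. PTLU needs $n\gg N$, even though it uses the true $q$.

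Finally, consider the infinite-sample observation $O=(P,Q,F_P)$, where $F_P$ denotes $F$ up to $P$-null sets. Let $U(O)$ and $e^*(O)$ be the PTLU and the optimal risk given $O$.

**Corollary 1.** *For every UDA class, if $m_n\to\infty$, then almost surely $\widetilde U(S_n)\to U(O)$ and*
$$\lim_n\Phi^{-1}\big(\widetilde U(S_n)\big)\le e^*(O)\le\lim_n\Psi^{-1}\big(\widetilde U(S_n)\big).$$

DLM's Theorem 5 states a rate for finite $\mathcal X$ under three regularity assumptions. Corollary 1 needs none of these assumptions but gives no rate. No uniform rate exists: Example 3 with $\tau=n$ has $\widetilde U(S_n)=\log k$ and $U(O)=0$.

## 4 Concluding Remarks

When the target distribution is coupled with the classifier, a prediction should treat its test point as one more unlabeled observation. EPTLU does this automatically, because every point at which it measures uncertainty already belongs to the sample. This makes it the more dependable of the two measures of hardness.

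Our guarantees average over the prior, and we do not claim them for each fixed instance. We also do not know whether Theorem 4 is sharp for $n\gg N$, or whether the correction in the upper bound of Theorem 2 can be reduced.

# Appendix

## A Summary of Notations

| Notation | Meaning |
|---|---|
| $R$, $r$, $e$ | Overall risk, posterior risk, DLM's sample-wise risk |
| $M_{m,n}$ | Law of the test label given the sample and the test point |
| $U$, $\overline U$, $\widetilde U$ | PTLU, its mean, EPTLU |
| $\widehat Q$ | Empirical distribution of $X_1,\dots,X_n$ |
| $C$ | The set of heavy points, $\{x:Q(x)\ge1/n\}$ |
| $\kappa'$, $\kappa''$ | $\mathbb E\lvert C\rvert/n$ and $\mathbb EQ(C^c)$, so that $\kappa_n=\kappa'+\kappa''$ |
| $d(\alpha,a)$ | KL divergence of $\mathrm{Ber}(\alpha)$ from $\mathrm{Ber}(a)$ |

Direct calculation gives
$$\Phi(\alpha)=\Phi(a)+\Phi'(a)(\alpha-a)-d(\alpha,a),\qquad\Phi'(a)=\log\frac{(k-1)(1-a)}a.\tag{6}$$

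## B Proofs for the Optimal Learner

**Proof of Lemma 1.** The sample $S_{m,n}+X_0$ is an $(m,n+1)$-sample, and $X_0$ is a function of it. Hence $M_{m,n}$ is the conditional law of $Y$ given $(S_{m,n},X_0)$. The output $G$ is independent of $(X_0,Y)$ given the sample, so
$$r(\mathscr A;s)=\mathbb E[1-M_{m,n}(G(X_0))\mid S_{m,n}=s]\ge\mathbb E[\varepsilon(M_{m,n})\mid S_{m,n}=s],$$
with equality for the stated learner. Applying (2) conditionally gives the bounds on $r^*$.

By exchangeability of the target points,
$$\rho^{\rm A}(\cdot|X_i,S_{m,n})\ \text{has the same law as}\ M_{m,n-1}\qquad(1\le i\le n).\tag{7}$$
Thus $\mathbb E\widetilde U(S_{m,n+1})=\mathbb E\mathscr H(M_{m,n})$, and (2) gives the last claim. ∎

The next lemma is a form of sample amplification. The order $\sqrt N/n$ for supports of size $N$ is due to Axelrod et al. (2020, 2022).

**Lemma 2.** *Let $n\ge2$. Given $n-1$ independent draws from $q$, place the first in two uniformly chosen positions out of $n$, and fill the other positions with the remaining draws. For every finite set $E$ of atoms of $q$, the result is within total variation distance $\sqrt{|E|}/n+2q(E^c)$ of $q^n$.*

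*Proof.* Define
$$K(x,x')=\frac{\mathbf 1\{x=x'\in E\}}{q(x)}-\mathbf 1_E(x)-\mathbf 1_E(x')+q(E),$$
where the first term is zero when its indicator is. This is the orthogonal projection of the first term onto the functions with mean zero in each argument. So $\|K\|^2\le|E|$. Under $q^n$ the terms of $\overline K=\binom n2^{-1}\sum_{i<j}K(x_i,x_j)$ are orthogonal. Since $\binom n2\ge n^2/4$, we get $\|\overline K\|\le2\sqrt{|E|}/n$.

Let $\hat q$ be the empirical distribution of $x_1,\dots,x_n$. The part of the output law on which the duplicated point lies in $E$ has $q^n$-density
$$g=\overline K+2\hat q(E)-q(E)\ge1+\overline K-2\hat q(E^c).$$
The distance is therefore at most $\mathbb E(1-g)_+\le\frac12\mathbb E|\overline K|+2q(E^c)$. ∎

The duplication does not use $q$, so a learner with $n-1$ target points can perform it and then run the optimal learner for $n$ points. Apply Lemma 2 given $(\theta,Z_m,X_0)$, with $E=C$. Since $\sqrt{|C|}\le|C|$,
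$$R^*_{m,n}\le R^*_{m,n-1}\le R^*_{m,n}+\kappa'+2\kappa''.\tag{8}$$

**Proof of Theorem 1.** For $j=0,1,2$, let $R_j$ be the error probability of $\widehat{\mathscr A}$ at $X_0$ when its first $j$ target points are replaced by $X_0$. Then $R_0=R(\widehat{\mathscr A})$, and $R_1=R^*_{m,n-1}$ by Lemma 1. Also, $R_2$ is the risk of a learner with $n-2$ target points, so $R_2\ge R_1$. Hence
$$R_0-R_1\le R_0-2R_1+R_2.$$

Condition on $(\theta,Z_m)$ and $X_0=x$. If $x\notin C$, the conditional second difference is at most $2$.

If $x\in C$, put $K_i=\mathbf 1\{X_i=x\}/Q(x)-1$. These variables are independent and centered, with variance at most $1/Q(x)$. Let $\iota$ be the indicator that $\widehat{\mathscr A}$ errs at $x$; it is symmetric in $X_1,\dots,X_n$. Replacing $X_i$ by $x$ amounts to weighting by $1+K_i$. The conditional second difference thus equals
$$\mathbb E[\iota K_1K_2]=\mathbb E\Big[\big(\iota-\tfrac12\big)\tbinom n2^{-1}\sum_{i<j}K_iK_j\Big]\le\frac1{2Q(x)}\tbinom n2^{-1/2}\le\frac1{nQ(x)}.$$

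Averaging gives $R_0-R_1\le\kappa'+2\kappa''$, and (8) completes the bound. The converse is Example 1. ∎

## C Proof of Theorem 2

**1. Change of measure.** Let $\epsilon(x)=\varepsilon(\rho^{\rm A}(\cdot|x,S_{m,n}))$ and $\epsilon=\epsilon(X_0)$. Put $L=\widehat Q(X_0)/Q(X_0)$ if $X_0\in C$, and $L=1$ otherwise. Then $L\ge0$, $\mathbb EL=1$, and
$$\mathbb E(L-1)^2=\mathbb E\sum_{x\in C}\frac{1-Q(x)}n\le\kappa'.$$

By (7), $R^*_{m,n-1}=\mathbb E\int\epsilon(x)\,d\widehat Q$. On the other hand,
$$\mathbb E[L\epsilon]=\mathbb E\int_C\epsilon(x)\,d\widehat Q+\mathbb E\int_{C^c}\epsilon(x)\,dQ.$$
The integrals over $C^c$ against $Q$ and against $\widehat Q$ both have means in $[0,\kappa'']$. So (8) yields
$$\mathbb E[L\epsilon]-3\kappa_n\le R^*_{m,n}\le\mathbb E[L\epsilon]+\kappa_n.\tag{9}$$
By Cauchy–Schwarz,
$$|\mathbb E[L\epsilon]-\mathbb E\epsilon|=|\mathbb E[(L-1)(\epsilon-\tfrac12)]|\le\tfrac12\sqrt{\kappa_n}.$$
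Put $a=\Phi^{-1}(\overline U)$. By (2), $a\le\mathbb E\epsilon\le\Psi^{-1}(\overline U)$. Since $\kappa_n\le1$, this proves the upper bound and also $R^*_{m,n}\ge a-4\sqrt{\kappa_n}$.

**2. Using the curvature.** We next show
$$\mathbb E[L\epsilon]\ge a-3\kappa_n\log k.\tag{10}$$
This is trivial if $a=0$. If $a=1-1/k$, then $\epsilon=a$ almost surely, and it is again trivial.

Otherwise $\lambda=\Phi'(a)\in(0,\infty)$. Since $\Phi(a)=\overline U\le\mathbb E\Phi(\epsilon)$, identity (6) gives
$$\lambda\,\mathbb E(\epsilon-a)\ge\mathbb E\,d(\epsilon,a).$$
Let $\Lambda(\zeta)=\log(1-a+ae^\zeta)-a\zeta$. The variational formula for KL divergence gives $d(\epsilon,a)\ge\zeta(\epsilon-a)-\Lambda(\zeta)$ for every $\zeta$. Take $\zeta=\lambda(1-L)$ and use $\mathbb EL=1$ to obtain
$$\mathbb E[L\epsilon]\ge a-\lambda^{-1}\mathbb E\,\Lambda(\lambda(1-L)).$$
Thus (10) follows once we show
$$\Lambda(\lambda z)/\lambda\le3z^2\log k\qquad\text{for all }z\le1.\tag{11}$$

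**3. Proof of (11).** We have $\Lambda(0)=\Lambda'(0)=0$, $\Lambda'\le1$, and
$$\Lambda''(\zeta)\le\min\Big\{\frac14,\frac{ae^\zeta}{1-a}\Big\}\le\min\Big\{\frac14,\ ke^{\zeta-\lambda}\Big\}.$$

- If $\lambda\le4\log k$, the left side of (11) is at most $\lambda z^2/8\le\frac12z^2\log k$.
- If $z\ge1/2$, it is at most $z\le2z^2$.
- If $\lambda>4\log k$ and $z<1/2$, it is at most $\frac12k\lambda e^{-\lambda/2}z^2\le(2\log k)z^2/k$. Here we used that $\lambda e^{-\lambda/2}$ decreases for $\lambda\ge2$.

Since $3\log2>2$, this proves (11).

By (9) and (10), $R^*_{m,n}\ge a-3\kappa_n(1+\log k)\ge a-8\kappa_n\log k$.

If $Q$ is independent of $(P,F)$, target points do not affect the posterior of $F$. Then $R^*_{m,n}=\mathbb E\epsilon$, and no correction is needed. The converse is Example 2. ∎

## D Proofs of Theorems 3 and 4

Let $\omega$ be a continuous concave function on the distributions over $\mathcal Y$, with values in $[0,1]$. Set
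$$A_{m,n}=\mathbb E\big(1-\omega(M_{m,n})\big)^2\in[0,1].$$
The function $(1-\omega)^2$ is convex and $M_{m,n}$ is a martingale in each index. So $A_{m,n}$ is nondecreasing in both indices. Define $\gamma_{m,n}=(A_{m,n}-A_{m,n-1})^{1/2}$ for $n\ge1$, and $\gamma_{m,0}=0$.

The sequence $H_n=1-\omega(M_{m,n})$ is a nonnegative submartingale. Therefore
$$\|\omega(M_{m,n})-\omega(M_{m,n-1})\|^2=\gamma_{m,n}^2-2\,\mathbb E[H_{n-1}(H_n-H_{n-1})]\le\gamma_{m,n}^2.\tag{12}$$

The linearization in the next proof follows Bayle et al. (2020, Theorem 2). Inequality (12) supplies the stability it requires, for every prior.

**Lemma 3.** *Write $S=S_{m,n}$. There are functions $T,W$ of $S$ with*
$$\frac1n\sum_{i=1}^n\omega\big(\rho^{\rm A}(\cdot|X_i,S)\big)-\mathbb E[\omega(M_{m,n})\mid S]=T+W,$$
*such that $\mathbb Ee^{\zeta T}\le e^{\zeta^2/(8n)}$ for all real $\zeta$, $\|T\|\le1/(2\sqrt n)$, and*
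$$\|W\|\le\sqrt{2(n-1)/n}\;\gamma_{m,n-1}+\gamma_{m,n}.$$

*Proof.* Given $(\theta,Z_m)$, the points $X_i$ are i.i.d. Let $E_i$ denote integration over $X_i\sim Q$. These operators are commuting orthogonal projections of $L^2$. Define
$$V_i=\omega(\rho^{\rm A}(\cdot|X_i,S)),\qquad u_i=\mathbb E[V_i\mid\theta,Z_m,X_i],\qquad\bar u=\mathbb E[V_1\mid\theta,Z_m],$$
$$\xi_i=V_i-E_iV_i-u_i+\bar u,\qquad\overline V=E_0\,\omega(M_{m,n}).$$
Then $\frac1n\sum_iV_i-\overline V=T'+W'$, where
$$T'=\frac1n\sum_i(u_i-\bar u),\qquad W'=\frac1n\sum_i\xi_i+\frac1n\sum_i(E_iV_i-\overline V).$$

Given $(\theta,Z_m)$, the $u_i$ are i.i.d. in $[0,1]$ with mean $\bar u$. By Hoeffding's lemma and the variance bound $1/4$, $T'$ satisfies the bounds claimed for $T$.

Let $S^{-i}$ be $S$ without $X_i$. By symmetry of the posterior, $E_iV_i=E_0\,\omega(\rho^{\rm A}(\cdot|X_0,S^{-i}+X_0))$. Exchangeability and (12) give $\|E_iV_i-\overline V\|\le\gamma_{m,n}$.

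If $n=1$, then $\xi_1=0$. Otherwise let $i\ne j$. The variable $\omega(\rho^{\rm A}(\cdot|X_i,S^{-j}))$ does not depend on $X_j$, and by (12) it lies within $\gamma_{m,n-1}$ of $V_i$ in $L^2$. Hence
$$\|(1-E_j)\xi_i\|=\|(1-E_i)(1-E_j)V_i\|\le\gamma_{m,n-1}.$$
Since $E_i\xi_i=0$ for every $i$,
$$\mathbb E[\xi_i\xi_j]=\mathbb E\big[(1-E_j)\xi_i\cdot(1-E_i)\xi_j\big]\le\gamma_{m,n-1}^2.$$
Since $\mathbb E[\xi_i\mid\theta,Z_m,X_i]=0$, the conditional Efron–Stein inequality gives
$$\|\xi_i\|^2\le\sum_{j\ne i}\|(1-E_j)\xi_i\|^2\le(n-1)\gamma_{m,n-1}^2.$$
Together these give $\|\frac1n\sum_i\xi_i\|^2\le\frac{2(n-1)}n\gamma_{m,n-1}^2$. So $W'$ satisfies the bound claimed for $W$.

Finally, put $T=\mathbb E[T'\mid S]$ and $W=\mathbb E[W'\mid S]$. The identity holds because $\mathbb E[\overline V\mid S]=\mathbb E[\omega(M_{m,n})\mid S]$. Jensen's inequality preserves all the bounds. ∎

**Proof of Theorem 3.** Let $T_n,W_n$ be given by Lemma 3 for $S_n$, and put $m_0=0$. Monotonicity of $A$ gives
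$$\gamma^2_{m_n,n}\le A_{m_n,n}-A_{m_{n-1},n-1}\quad(n\ge1),\qquad\gamma^2_{m_n,n-1}\le A_{m_n,n-1}-A_{m_{n-1},n-2}\quad(n\ge2).$$
Each right side telescopes to a sum of at most $1$. By Cauchy–Schwarz,
$$\sum_n\mathbb EW_n^2\le3\sum_n\big(\gamma_{m_n,n-1}^2+\gamma_{m_n,n}^2\big)\le6.$$
Chernoff's bound gives $\Pr(\pm T_n>t)\le e^{-2nt^2}$. With Markov's inequality for $W_n^2$,
$$\sum_n\Pr(|T_n+W_n|>t)\le\sum_n2e^{-2nt^2/9}+\frac{6}{(2t/3)^2}\le\frac{9+13.5}{t^2}.\tag{13}$$

Now take $\omega=\varepsilon$, and write $\tilde\varepsilon_n=\frac1n\sum_i\varepsilon(\rho^{\rm A}(\cdot|X_i,S_n))$. By Lemma 1, $r^*(S_n)=\tilde\varepsilon_n-T_n-W_n$. Applying (2) to a uniformly chosen index $i$ gives
$$\Phi^{-1}(\widetilde U(S_n))\le\tilde\varepsilon_n\le\Psi^{-1}(\widetilde U(S_n)).$$
Both risk bounds follow. Also $\Gamma(S_n)\le|T_n+W_n|$, so (13) gives (5).

If $Q$ is independent of $(P,F)$, then $M_{m,n}$ does not depend on $n$. Every $\gamma$ then vanishes, and so does $W_n$.

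For optimality, let $t\le c/2$ and use Example 4 with $J$ the largest even integer at most $c/t$. Then $J\ge c/(2t)$ and $2c/J>t$. By (4), the expected number of violations of the lower bound at sizes $n\ge\tau$ is at least $c^2/(64t^2)$. The threshold $\tau$ can be arbitrarily large. ∎

**Proof of Theorem 4.** Take $\omega=\varepsilon$. Since
$$\big(\max_y\mu(y)\big)^2=\max_{y,\ v\in[0,1]}\big(2v\mu(y)-v^2\big),$$
$A_{m,n}$ is the largest expected payoff $2v\mathbf 1\{Y=y\}-v^2$ over decisions $(y,v)$ based on $(S_{m,n},X_0)$. This payoff lies in $[-1,1]$.

Lemma 2, with $E$ the support of $Q$, therefore gives $\gamma_{m,n}^2\le2\sqrt N/n$ for $n\ge2$. The same bound is trivial for $n=1$. By Lemma 3,
$$\|\Gamma(S_{m,n})\|\le\|T\|+\|W\|\le\big(\tfrac12+2+\sqrt2\big)\frac{N^{1/4}}{\sqrt n}\le\frac{4N^{1/4}}{\sqrt n}.$$
Markov's inequality gives the bound, and (3) gives the matching order. ∎

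## E Proof of Corollary 1

Apply (13) with $\omega=\mathscr H/\log k$. By Borel–Cantelli, $\widetilde U(S_n)-U^+(S_n)\to0$ almost surely.

Let $S_\infty$ be the whole infinite sample. By martingale convergence, $M_{m_n,n}$ converges almost surely to $M_\infty$, the law of $Y$ given $(S_\infty,X_0)$.

We use the following fact (Blackwell and Dubins, 1962, Theorem 2). If uniformly bounded variables $V_n$ converge almost surely to $V$, and $\mathcal G_n\uparrow\mathcal G$, then $\mathbb E[V_n\mid\mathcal G_n]\to\mathbb E[V\mid\mathcal G]$ almost surely. It gives
$$U^+(S_n)\to\mathbb E[\mathscr H(M_\infty)\mid S_\infty].$$

By the law of large numbers, $S_\infty$ determines $O$ almost surely. Given $O$, the variables $S_\infty$, $X_0$ and $\theta$ are mutually independent, with $X_0\sim Q$. Hence $M_\infty=\rho^{\rm A}(\cdot|X_0,O)$ and the limit equals $U(O)$. For the same reason, $e^*(O)=\mathbb E[\varepsilon(M_\infty)\mid O]$. The inequalities follow from (2) and the continuity of $\Phi^{-1}$ and $\Psi^{-1}$. ∎

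## F Computations for the Four Examples

**Example 1.** If the sample misses a block, its active point remains uniform under the posterior. So $\rho^{\rm A}(1|x,s)=1/3$ throughout that block. If the sample meets a block, all labels in it are known.

The test point falls in a missed block with probability $v=w(1-w/J)^n$. Thus $R(\widehat{\mathscr A})=v$, $\mathbb Ee^*=v/3$ and $\overline U=v\,\mathscr H(\mathrm{Ber}(1/3))$. For Theorem 1, take $J=N-1$ and $w=J/(2n)$. Then $v\ge w/2\ge N/(8n)$.

For the variant, take $k=2$, $w=1$ and $J$ blocks of $J$ points. Give the active points independent fair labels and all other points label $0$. Then $\widetilde U$ always equals one bit, whereas $e^*(s,q)\le n/(2J)+1/(2J)$. DLM's Theorem 4, with deviation half a bit, asserts that $e^*\ge1/16$ with positive probability. This is false for $J>8(n+1)$.

**Example 2.** The constant classifier $0$ shows that $R^*_{m,n}\le(1-\beta\eta)/4$.

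Write $S=S_{m,n}$, $\hat\sigma_j=\mathbb E[\sigma_j\mid S]$ and $v=J^{-1}\sum_j\mathbb E\hat\sigma_j^2$. We use Pinsker's inequality, then the independence of the signs, and then $\mathrm{KL}(Q\,\|\,\text{uniform})\le\eta^2$:
$$v\le\frac2J\sum_jI(\sigma_j;S)\le\frac2JI(\sigma;S)\le\frac{2n\eta^2}J=\frac12.$$

At the test point $X_0=(j,b)$, the distribution $\rho^{\rm A}(\cdot|X_0,S)$ spreads mass $\alpha=(1-\beta b\hat\sigma_j)/4\le1/2$ evenly over the nonzero labels. Its error is $\alpha$ and its entropy is $\Phi(\alpha)$. Since $\mathbb E[b\hat\sigma_j]=\eta v$,
$$\mathbb Ee^*=\mathbb E\alpha\ge\frac14-\frac{\beta\eta}8,\qquad\mathbb E\,d(\alpha,\tfrac14)\le\frac{16}3\,\mathbb E(\alpha-\tfrac14)^2\le\frac{\beta^2}6.$$
In particular, $\mathbb Ee^*-R^*_{m,n}\ge\beta\eta/8$.

Let $\lambda=\Phi'(1/4)=\log(3(k-1))\ge\log k$. By (6), $\overline U\ge\Phi(1/4)-\lambda\beta\eta/8-\beta^2/6$. Concavity of $\Phi$ gives $\Phi^{-1}(\overline U)\ge\frac14+(\overline U-\Phi(1/4))/\lambda$. Therefore
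$$\Phi^{-1}(\overline U)-R^*_{m,n}\ge\frac{\beta\eta}8-\frac{\beta^2}{6\lambda}.$$
For $\beta=\min\{1,3\lambda\eta/8\}$, the right side is at least $\beta\eta/16$. Since $\eta^2\ge N/(12n)$, the converse in Theorem 2 follows.

**Example 3.** Take $\ell>\max\{N,k\}$. Let $D$ be the number of distinct target points in the sample; its law does not depend on $\tau$.

Resampling one point changes $D$ by at most $1$, and changes it with probability at most $2n/N$. The Efron–Stein inequality gives $\operatorname{Var}D\le n^2/N$. By Chebyshev's inequality, $D$ lies in a fixed set of at most $4n/\sqrt N+1$ integers with probability at least $3/4$. So some $\tau\le n$ satisfies
$$\Pr(D=\tau)\ge\tfrac3{20}\min\{1,\sqrt N/n\}.$$

On the event $D=\tau$, the label $B$ is uniform given the sample. Hence $\Phi^{-1}(\widetilde U)=1-1/k$. Any new test point reveals $B$, so $r^*=(1-1/k)\tau/N$. The difference is at least $1/4$, which proves (3).

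**Example 4.** Take $\ell>\max\{J,k\}$ and fix $j\le J/2$. Call $n$ *$j$-critical* if:

- the first $n$ target points are distinct;
- every cell holds more than $(2j-1)\tau$ and at most $(2j+1)\tau$ of them;
- cell $I_j$ holds exactly $2j\tau$ of them.

The first two conditions imply that the sample reveals $I_j$, so this event is determined by the sample. A given $n$ is critical for at most one $j$.

*Entropy at a critical size.* The sample reveals $I_1,\dots,I_j$ and all $B_{i,j'}$ with $j'<j$. The label $B_{I_j,j}$ and all variables of later rounds remain independent and uniform. So the final label of cell $I_j$ is uniform.

For every other cell, the label after round $j$ is known. It survives the later rounds with probability
$$v=(1-1/J)^{J-j}\in[1/4,e^{-1/2}],$$
and is otherwise replaced by a uniform label. Its posterior entropy is $\Phi(a)$, where $a=(1-1/k)(1-v)$.

Cell $I_j$ holds at least a fraction $2/(3J)$ of the sample. By concavity of $\Phi$,
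$$\Phi^{-1}(\widetilde U)\ge a+\frac2{3J}\cdot\frac{\log k-\Phi(a)}{\Phi'(a)}\ge a+\frac{3c}J.$$
Here $c=c(k)>0$, because $a$ ranges over a compact subset of $(0,1-1/k)$.

*Risk at a critical size.* Consider the learner that predicts the label of the test point's cell after round $j$. This prediction errs with posterior probability $a$. A new test point in cell $I_j$ supplies the last share needed to decode $B_{I_j,j}$. So the prediction can be computed unless the test point repeats a sample point of that cell, which has probability at most $\tau/(\ell-1)$. For large $\ell$, we get $r^*\le a+c/J\le\Phi^{-1}(\widetilde U)-2c/J$.

*Counting critical sizes.* The number of sizes $n$ at which cell $I_j$ holds exactly $2j\tau$ draws is geometric with mean $J$. It exceeds $J/2$ with probability $(1-1/J)^{J/2}\ge1/2$.

By the strong law of large numbers, with probability tending to $1$ as $\tau\to\infty$, all these sizes are at most $2J^2\tau$ and satisfy the second condition. For fixed $\tau$, the first $2J^2\tau$ points are distinct with probability tending to $1$ as $\ell\to\infty$.

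So for large $\tau$ and then large $\ell$, there are at least $J/2$ sizes that are $j$-critical, with probability at least $1/4$. Summing over $j\le J/2$ gives (4). ∎
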